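# Nonlinear tensor product approximation of functions with small mixed smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximation in $L_p$ of the mixed smoothness classes $W^r_q$ by sums of $M$ products of $d$ univariate functions. For $q=2<p$, Bazarkhanov and Temlyakov obtained the exponent $\frac{rd}{d-1}$ when $r$ is large, and the smaller exponent $\frac{rd}{d-1}-\frac{\beta}{d-1}$, $\beta=\frac1q-\frac1p$, for all $r>\beta$. We prove that the loss $\frac{\beta}{d-1}$ cannot be reduced uniformly in $r>\beta$ if $d\ge4$ and $p$ is below a threshold of order $d/\log d$. The approximants are subject to no restrictions. At $r=\beta$ we find the exact order $M^{-\beta}$. For $p>d$ we construct approximants with a strictly better exponent, so the threshold is correct up to the logarithm. The main step is an entropy argument showing that the diagonal tensor of order at least four, unlike the identity matrix, stays far from tensors of smaller rank in some $\ell_p$ norms with $p>2$.

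## 1. Introduction

Let $f$ be a $2\pi$-periodic function of $d\ge2$ variables and let $F$ be a class of such functions. Set
$$
\Theta_M(f)_p:=\inf_{u^i_j\in L_p}\Big\|f-\sum_{j=1}^M u^1_j(x_1)\cdots u^d_j(x_d)\Big\|_p,\qquad \Theta_M(F)_p:=\sup_{f\in F}\Theta_M(f)_p .
$$
The measure on the torus is normalized. The class $W^r_q$ consists of the convolutions $F_r*\varphi$, $\|\varphi\|_q\le1$, where
$$
F_r(x):=\prod_{i=1}^d\Big(1+2\sum_{n\ge1}n^{-r}\cos(nx_i-\pi r/2)\Big).
$$
For these classes we always assume
$$
1<q<p<\infty,\qquad \beta:=\frac1q-\frac1p,\qquad r\ge\beta .
$$
The last condition is the one under which $W^r_q\subset L_p$. Constants in $\ll$, $\gg$, $\asymp$ may depend on $d,p,q,r$ and on auxiliary fixed exponents.

Temlyakov [13] proved that $\Theta_M(W^r_2)_2\ll M^{-rd/(d-1)}$. Bazarkhanov and Temlyakov [3, Theorems 1.1 and 4.4] gave two extensions to $p>2$:
$$
\Theta_M(W^r_2)_p\ll\Big(\frac{M}{(\log M)^{d-1}}\Big)^{-\frac{rd}{d-1}},\qquad r>\frac{d-1}{d}, \tag{1.1}
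$$
$$
\Theta_M(W^r_2)_p\ll\Big(\frac{M}{(\log M)^{d-1}}\Big)^{-\frac{rd}{d-1}+\frac{\beta}{d-1}},\qquad r>\beta. \tag{1.2}
$$
They also lowered the power $d-1$ of the logarithm to $d-2$, and proved a lower bound for approximants with bounded factors. Malykhin [9] dispensed with the boundedness and showed that $\Theta_M(W^r_\infty)_1\gg M^{-rd/(d-1)}$. Thus the exponent in (1.1) is correct.

Our subject is the term $\frac{\beta}{d-1}$ in (1.2). It arises from a thresholding procedure, which keeps the largest values of a polynomial on a grid. By (1.1) the term is absent for large $r$. One might expect that for $p>2$ it can be reduced throughout the range $r>\beta$, because the standard obstruction disappears there. For $p\le2$, thresholding is optimal in order for the $N\times N$ identity matrix. For every $p>2$, this matrix can be approximated in $\ell_p$, with small relative error, by matrices of rank $N^{1-\gamma}$. This phenomenon is familiar from Kashin's work on widths of octahedra [7]. The counting arguments of [3, 9] give no obstruction either, since they yield the exponent $\frac{rd}{d-1}$.

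We show that the expectation fails in dimension four and higher. For $k\ge2$ put
$$
p_k:=\max_{0<z<1}\ 2(1-z)\sum_{n=0}^{k-1}(2z)^n. \tag{1.3}
$$
Then $p_2=9/4$, $p_3=3$ and $p_4>4$. The choice $z=1-1/k$ gives $p_k\ge 2^k/(ek)$. Our main result is proved in Section 2.

**Theorem 1.1.** *Let $k\ge2$, $d\ge2^k$, $1<q<p\le p_k$ and $r\ge\beta$. Then*
$$
\Theta_M(W^r_q)_p\gg M^{-\beta-2^k(r-\beta)} .
$$

As $r\to\beta$, both this exponent and the exponent in (1.2) tend to $-\beta$. Hence, for these $d$ and $p$, the bound (1.2) becomes false for all $r$ close to $\beta$ if $\frac{\beta}{d-1}$ is replaced by any smaller number. This applies to every $2<p<\infty$ once $d\ge Cp\log p$.

In Section 3 we remove the logarithm from (1.2), allow all $q$, and include the endpoint $r=\beta$.

**Theorem 1.2.** *Let $d\ge2$, $1<q<p<\infty$ and $r\ge\beta$. Then*
$$
\Theta_M(W^r_q)_p\ll M^{-\frac{rd}{d-1}+\frac{\beta}{d-1}} .
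$$

**Corollary 1.1.** *If $k\ge2$, $d\ge2^k$ and $1<q<p\le p_k$, then*
$$
\Theta_M(W^\beta_q)_p\asymp M^{-\beta}. \tag{1.4}
$$

For example, $\Theta_M(W^{1/6}_2)_3\asymp M^{-1/6}$ for $d\ge8$. The construction in Section 4 shows that a restriction on $p$ is necessary.

**Theorem 1.3.** *Let $2\le d<p<\infty$ and $1<q<p$. There is $\delta>0$ such that*
$$
\Theta_M(W^\beta_q)_p\ll M^{-\beta-\delta}.
$$

So for $d\ge4$ the relation (1.4) holds when $p\le \max\{9/4,\ d/(2e\log_2d)\}$ and fails when $p>d$. We do not determine the exact threshold, nor settle the case $d=3$, $2<p\le3$. The obstacles are explained at the end of Section 4.

## 2. The lower bound

An *array* is a complex function on a product of finite sets. Its *order* is the number of factors. Its *rank* is the least number of products of univariate functions that sum to it, and $\|\cdot\|_{\ell_p}$ is its entrywise norm. Dividing the variables into two groups turns an array into a matrix, called a *flattening*. The rank of a flattening does not exceed the rank of the array. The diagonal array $\Delta_N$ has $N$ indices in each variable, and equals $1$ at the points $(i,\dots,i)$ and $0$ elsewhere.

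For a probability distribution $P$ on a finite set, $H(P)$ is its entropy (with natural logarithms) and $\mathbf E_P$ is the expectation. We use the variational formula
$$
\ln\sum_u e^{g(u)}=\max_Q\big(H(Q)+\mathbf E_Q\,g\big). \tag{2.1}
$$

The first lemma combines two classical tools. One is the comparison of the trace and Frobenius norms of a low rank matrix (compare [1]). The other is the duality between entropy maximization and matrix scaling (see [4]). Distributions on the support of a tensor, and the entropies of their marginals, also appear in Strassen's support functionals [11].

**Lemma 2.1.** *Let $A$ be a matrix of rank at most $m$. Let $P$ be a distribution on its support, with row and column marginals $P'$ and $P''$. Then there is a distribution $Q$ on the support of $A$, with the same marginals, such that*
$$
H(Q)+\mathbf E_Q\ln|A|^2\ \ge\ H(P')+H(P'')+\mathbf E_P\ln|A|^2-\ln m. \tag{2.2}
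$$

*Proof.* Delete the rows and columns of probability zero. For real functions $\phi(a)$ and $\psi(b)$ put
$$
B_{ab}:=A_{ab}\,e^{(\phi(a)+\psi(b))/2},\qquad Z_{ab}:=\frac{P(a,b)}{\sqrt{P'(a)P''(b)}}\cdot\frac{A_{ab}}{|A_{ab}|},
$$
with $Z_{ab}=0$ if $A_{ab}=0$. By the Cauchy–Schwarz inequality,
$$
\Big|\sum_{a,b}Z_{ab}\xi_a\zeta_b\Big|^2\le \mathbf E_P\frac{|\xi_a|^2}{P'(a)}\cdot\mathbf E_P\frac{|\zeta_b|^2}{P''(b)}=\|\xi\|_{\ell_2}^2\|\zeta\|_{\ell_2}^2 .
$$
So $Z$ has operator norm at most $1$. The matrix $B$ has rank at most $m$, so the sum of its singular values is at most $\sqrt m\,\|B\|_{\ell_2}$. Therefore
$$
\mathbf E_P\frac{|B_{ab}|}{\sqrt{P'(a)P''(b)}}=\sum_{a,b}\overline{Z_{ab}}B_{ab}\le\sqrt m\,\|B\|_{\ell_2}.
$$
Take logarithms, apply Jensen's inequality on the left, and apply (2.1) to $\ln\|B\|_{\ell_2}^2$. This shows that, for all $\phi$ and $\psi$, the right side of (2.2) is at most
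$$
\max_Q\Big(H(Q)+\mathbf E_Q\ln|A|^2+\mathbf E_Q(\phi+\psi)-\mathbf E_P(\phi+\psi)\Big),
$$
where $Q$ runs over the simplex of all distributions on the support of $A$.

The expression in brackets is continuous and concave in $Q$, and affine in $(\phi,\psi)$. The simplex is compact, so by the minimax theorem [10] we may interchange $\inf_{\phi,\psi}$ and $\max_Q$. For fixed $Q$ the infimum is $-\infty$ unless $Q$ has marginals $P'$ and $P''$. In that case it is the left side of (2.2). $\square$

A single application of Lemma 2.1 is not enough for $p>2$, because $Q$ may be spread over many small entries. But such spreading creates dependence across a second flattening, to which the lemma can be applied again. We repeat this indefinitely and add the resulting inequalities with geometric weights.

**Theorem 2.1.** *Let $k\ge2$ and $1\le p\le p_k$. Let $z$ be a point of maximum in (1.3), and put $\alpha:=\frac{z}{2(1-z)}$. Every array $A$ on $\{1,\dots,N\}^{2^k}$ of rank at most $m$ satisfies*
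$$
\|A\|_{\ell_p}\ \ge\ N^{1/p}\Big(\frac Nm\Big)^{\alpha}\prod_{i=1}^N|A(i,\dots,i)|^{1/N}.
$$

*Proof.* We may assume that the product on the right equals $1$. Put
$$
\eta:=\ln(N/m),\qquad \kappa:=2\ln\big(N^{-1/p}\|A\|_{\ell_p}\big).
$$
We have to prove that $\kappa\ge z\eta/(1-z)$.

Label the variables by the binary words of length $k$. Number the digits cyclically, so that digit $j+k$ means digit $j$. Each digit divides the variables into two halves and so defines a flattening.

Let $P_0$ be the uniform distribution on the diagonal. Given $P_j$, let $P_{j+1}$ be the distribution supplied by Lemma 2.1 for the flattening defined by digit $j+1$. Then $P_j$ and $P_{j+1}$ have the same marginal on each of the two halves. In particular, every single variable is uniformly distributed under every $P_j$.

For a set $C$ of variables let $H_j(C)$ be their joint entropy under $P_j$. For $C'\subset C$ write $H_j(C\mid C'):=H_j(C)-H_j(C')\ge0$. For $0\le n\le k$, the digits $j+1,\dots,j+n$ divide the variables into $2^n$ cells. Let $h_j^n$ be the average of $H_j(C)$ over these cells. Thus $h_j^0=H(P_j)$ and $h_j^k=\ln N$. Define
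$$
R_j^n:=h_j^n-h_j^{n+1}\ge0\quad(0\le n<k),
$$
$$
b_j:=\sum_{n=0}^{k-1}R_j^n=H(P_j)-\ln N,\qquad w_j:=b_j+\mathbf E_{P_j}\ln|A|^2 .
$$
These sequences vanish at $j=0$. They are bounded, since every $P_j$ lives on the finite support of $A$. We prove three inequalities for them.

First, (2.1) gives $H(P_j)+\mathbf E_{P_j}\ln|A|^p\le\ln\|A\|_{\ell_p}^p$, that is,
$$
w_j\le(1-2/p)\,b_j+\kappa. \tag{2.3}
$$

Second, in the step from $P_j$ to $P_{j+1}$ the two marginal entropies in (2.2) add up to $2h_j^1=2(\ln N+b_j-R_j^0)$. Hence
$$
w_{j+1}\ge w_j+\eta+b_j-2R_j^0. \tag{2.4}
$$

Third, we claim that
$$
R_{j+1}^{n-1}\le2R_j^n,\qquad 1\le n\le k-1. \tag{2.5}
$$
The left side is the average of $H_{j+1}(C\mid C')$ over the $2^n$ cells $C'$ defined by the digits $j+2,\dots,j+n+1$. Here $C\supset C'$ is the cell obtained by releasing the last of these digits. Split $C=C_0\cup C_1$ and $C'=C'_0\cup C_1'$ according to digit $j+1$, which is a different digit because $n\le k-1$. Conditional entropy is subadditive, and does not decrease when conditions are dropped. Hence
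$$
H_{j+1}(C\mid C')\le\sum_{e=0,1}H_{j+1}(C_e\mid C_e')=\sum_{e=0,1}H_j(C_e\mid C_e').
$$
The equality holds because each $C_e$ lies in one of the halves on which $P_j$ and $P_{j+1}$ agree. The sets $C_e'$ run over all $2^{n+1}$ cells defined by the digits $j+1,\dots,j+n+1$. Averaging over $C'$ gives (2.5).

For a bounded sequence $a=(a_j)$ write $\hat a:=\sum_{j\ge0}a_jz^j$. Put $\sigma:=\sum_{n=0}^{k-1}(2z)^n$. From (2.5) and $R_0^{n-1}=0$ we get $\hat R^{n-1}\le2z\hat R^n$. Therefore
$$
\hat b\ge\hat R^0\sum_{n=0}^{k-1}(2z)^{-n}=\frac{\sigma}{(2z)^{k-1}}\hat R^0 .
$$
Multiply (2.4) by $z^{j+1}$ and sum over $j$. Since $w_0=0$,
$$
(1-z)\hat w\ \ge\ \frac{z\eta}{1-z}+z\hat b-2z\hat R^0\ \ge\ \frac{z\eta}{1-z}+\Big(z-\frac{(2z)^k}{\sigma}\Big)\hat b .
$$
On the other hand, (2.3) gives $(1-z)\hat w\le(1-z)(1-2/p)\hat b+\kappa$. We compare the two bounds and use $(2z-1)\sigma=(2z)^k-1$:
$$
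\kappa\ \ge\ \frac{z\eta}{1-z}+\Big(\frac{2(1-z)}{p}-\frac1\sigma\Big)\hat b .
$$
The last term is nonnegative, because $\hat b\ge0$ and $p\le p_k=2(1-z)\sigma$. $\square$

**Corollary 2.1.** *Let $k\ge2$ and $1\le p\le p_k$. Every array $A$ on $\{1,\dots,2m\}^{2^k}$ of rank at most $m$ satisfies*
$$
\|\Delta_{2m}-A\|_{\ell_p}\ge c(k)\,m^{1/p},\qquad c(k)>0 .
$$

*Proof.* Let $N=2m$, and suppose that $\|\Delta_N-A\|_{\ell_p}\le\epsilon^2N^{1/p}$ with $0<\epsilon<1$. At most $\epsilon N$ diagonal entries of $A$ differ from $1$ by more than $\epsilon$. Delete the corresponding indices in every variable and apply Theorem 2.1 to what remains. Since $\|A\|_{\ell_p}\le(1+\epsilon^2)N^{1/p}$, we obtain
$$
1+\epsilon^2\ge(1-\epsilon)^{2+\alpha}\,2^\alpha .
$$
This bounds $\epsilon$ from below. $\square$

**Corollary 2.2.** *Let $k\ge2$, $D:=2^k\le d$ and $1\le q\le p\le p_k$. For every $m\ge1$ there is a real trigonometric polynomial $f\ne0$, depending only on $x_1,\dots,x_D$ and of degree less than $2m$ in each of them, such that*
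$$
\Theta_m(f)_p\gg m^{(D-1)(1/q-1/p)}\|f\|_q .
$$

*Proof.* Put $N:=2m$, $y_i:=2\pi i/N$, and
$$
\phi(y):=\Big(\frac{\sin(Ny/2)}{N\sin(y/2)}\Big)^2,\qquad f(x):=\sum_{i=1}^N\prod_{t=1}^D\phi(x_t-y_i).
$$
The normalized Fejér kernel $\phi$ has degree $N-1$ and mean $1/N$. It satisfies $\phi(y_i-y_l)=\delta_{il}$ and $\sum_i\phi(y-y_i)=1$. Hence $0\le f\le1$ and $\|f\|_1=N^{1-D}$, so that $\|f\|_q\le N^{(1-D)/q}$.

Let $V$ be the de la Vallée Poussin kernel of degree $2N-1$. For $g\in L_p$ define an array of order $D$ by
$$
(Sg)(i_1,\dots,i_D):=(2\pi)^{-d}\int_{[0,2\pi]^d} g(x)\prod_{t=1}^DV(y_{i_t}-x_t)\,dx .
$$
Then $Sf=\Delta_N$, and $S$ takes a sum of $m$ products to an array of rank at most $m$. The standard bounds $\|V\|_1\le3$ and $\sum_i|V(y_i-y)|\ll N$ give
$$
\|Sg\|_{\ell_p}\ll N^{D/p}\|g\|_p
$$
for $p=\infty$ and $p=1$, and hence for all $p$ by interpolation. Corollary 2.1 now yields $\Theta_m(f)_p\gg N^{(1-D)/p}$. $\square$

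Lemma 4.1 of [3] states that $\Theta_m(f)_p\ll(v/m)^{1/q-1/p}\|f\|_q$ for polynomials of degrees $N_1,\dots,N_d$, where $v=\prod_t\max(N_t,1)$. In Corollary 2.2 we have $v\asymp m^D$, so that bound is attained.

**Proof of Theorem 1.1.** Take $f$ from Corollary 2.2 with $m=M$. Bernstein's inequality shows that $cM^{-rD}f/\|f\|_q\in W^r_q$ for some $c>0$ independent of $M$. Thus
$$
\Theta_M(W^r_q)_p\gg M^{-rD+(D-1)\beta}=M^{-\beta-D(r-\beta)}.\qquad\square
$$

## 3. Upper bounds. Proof of Theorem 1.2

We work with the periodic Meyer wavelets. This orthonormal basis consists of the constant function and one function for each dyadic subinterval of $[0,1)$. We index the constant by a second copy of $[0,1)$. The $d$-fold tensor products $\psi_I$ are then indexed by dyadic boxes $I=I_1\times\dots\times I_d$, and each box occurs at most $2^d$ times. Write $|I|$ for the volume of $I$ and $\chi_I$ for its indicator. For a sequence $c=(c_I)$ put
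$$
\|c\|_{(p)}:=\Big\|\Big(\sum_I|c_I|^2|I|^{-2/p}\chi_I\Big)^{1/2}\Big\|_{L_p([0,1)^d)} .
$$

We need the following known facts (see [2], and also [5]). The functions $\psi_I$ form an unconditional basis of $L_p$, $1<p<\infty$. If $f=\sum_Ic_I|I|^{1/2-1/p}\psi_I$, then
$$
\|f\|_p\asymp\|c\|_{(p)},\qquad\text{and}\qquad \big\|(c_I|I|^{\beta-r})_I\big\|_{(q)}\ll1\quad\text{if } f\in W^r_q. \tag{3.1}
$$

A *line* is a set of indices obtained by fixing $d-1$ of the components $I_t$. The part of the expansion of $f$ over any subset of a line is a single product of univariate functions. Call a set of indices *$L$-thin* if it meets every line in at most $L$ elements. Let $\mathbf 1_E$ be the indicator sequence of an index set $E$.

For arbitrary finite $E$, the quantities $\|\mathbf 1_E\|_{(p)}^p$ and $\#E$ agree up to powers of $\log\#E$ (see [14]). We need a version in which the loss depends only on the thinness. The expansion of an integer power used below is a device from [12].

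**Lemma 3.1.** *Let $1<p<\infty$ and $0<\epsilon<1$. For every finite $L$-thin set $E$,*
$$
L^{-\epsilon}\,\#E\ll\|\mathbf 1_E\|_{(p)}^p\ll L^{\epsilon}\,\#E .
$$

*Proof.* For $s\in\mathbb N_0^d$ let $\Omega_s$ be the union of the boxes from $E$ with side lengths $2^{-s_1},\dots,2^{-s_d}$. Put $K_s:=2^{\|s\|_1}|\Omega_s|$. Then $\sum_sK_s\asymp\#E$.

Consider a unit segment in $[0,1)^d$ parallel to the $t$-th axis. It meets $\Omega_{s'}$ in a set of length at most $2^dL2^{-s_t'}$. It meets $\Omega_s$ either not at all or in a set of length at least $2^{-s_t}$. Hence $|\Omega_s\cap\Omega_{s'}|\le\min(1,2^dL2^{s_t-s_t'})\,|\Omega_s|$, and so
$$
|\Omega_s\cap\Omega_{s'}|\ll L^\epsilon\,2^{-\epsilon(s_t'-s_t)}|\Omega_s|,\qquad t=1,\dots,d. \tag{3.2}
$$

For the upper bound put $n:=\lceil p\rceil$. Since $p/n\le1$,
$$
\|\mathbf 1_E\|_{(p)}^p\ll\int\Big(\sum_s2^{\|s\|_1/n}\chi_{\Omega_s}\Big)^n=\sum_{s^1,\dots,s^n}\ \prod_{i=1}^n\Big(2^{\|s^i\|_1}\,|\Omega_{s^1}\cap\dots\cap\Omega_{s^n}|\Big)^{1/n}.
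$$
The $i$-th factor is at most $K_{s^i}^{1/n}$. Let $l:=\max_{i,i'}\|s^i-s^{i'}\|_\infty$. By (3.2), for one of the factors this bound can be multiplied by $C(L2^{-l})^{\epsilon/n}$. So the product is $\ll L^\epsilon2^{-\epsilon l/n}\sum_iK_{s^i}$. For fixed $s^i$ and $l$ there are at most $(2l+1)^{dn}$ tuples. Summation gives the upper bound.

For the lower bound put $g_\nu:=\sum_{\|s\|_1=\nu}\chi_{\Omega_s}$. If $\|s\|_1=\|s'\|_1$, then $s_t'-s_t\ge\|s-s'\|_\infty/d$ for some $t$. Hence (3.2) implies $\int g_\nu^2\ll L^\epsilon\int g_\nu$. By the Cauchy–Schwarz inequality, $|\{g_\nu>0\}|\gg L^{-\epsilon}\int g_\nu$. Consequently
$$
\|\mathbf 1_E\|_{(p)}^p\ge\int\max_\nu2^\nu\chi_{\{g_\nu>0\}}\ge\frac12\sum_\nu2^\nu|\{g_\nu>0\}|\gg L^{-\epsilon}\sum_sK_s.\qquad\square
$$

**Proof of Theorem 1.2.** We begin with $r=\beta$. By (3.1) we may assume that $\|c\|_{(q)}\le1$. Then $|c_I|\le1$ for all $I$. Put
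$$
E_j:=\{I:\ 2^{-(j+1)/q}<|c_I|\le2^{-j/q}\},\qquad j\ge0 .
$$
Lemma 3.1, applied with exponent $q$, shows that
$$
\#F\ll L^\epsilon2^j\qquad\text{for every finite $L$-thin set }F\subset E_j. \tag{3.3}
$$
Every finite set $F$ is $\#F$-thin. So $E_j$ is finite, and for each $0<\epsilon<1$
$$
\#E_j\ll2^{j/(1-\epsilon)}. \tag{3.4}
$$

Now take $\epsilon:=\beta/4$ and fix $n\ge0$. Let $L_j:=1$ for $j\le n$ and $L_j:=4^{j-n}$ for $j>n$. Choose a maximal $L_j$-thin subset $F_j$ of $E_j$. By maximality, each element of $E_j\setminus F_j$ lies on a line containing exactly $L_j$ elements of $F_j$. There are at most $d\,\#F_j/L_j$ such lines.

We approximate $f$ by the part of its expansion over all the sets $E_j\setminus F_j$ and over the sets $F_j$ with $j\le n$. By (3.3), the number of products needed is at most
$$
\sum_{j\le n}(d+1)\#F_j+\sum_{j>n}\frac{d\,\#F_j}{L_j}\ll2^n+\sum_{j>n}2^j\,2^{-3(j-n)/2}\ll2^n .
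$$
By (3.1), Lemma 3.1 and (3.3), the error in $L_p$ is
$$
\ll\sum_{j>n}2^{-j/q}\big(L_j^{2\epsilon}2^j\big)^{1/p}=\sum_{j>n}2^{-j\beta}2^{(j-n)\beta/p}\ll2^{-n\beta}.
$$
We have proved that
$$
\Theta_M(f)_p\ll M^{-\beta}\|c\|_{(q)}. \tag{3.5}
$$

Let now $r>\beta$, and fix $\nu\ge0$. Assign each $I$ with $|I|\ge2^{-\nu}$ to the line in the direction of one of its shortest sides. Let the other sides have lengths $2^{-w_1},\dots,2^{-w_{d-1}}$, and put $a:=\max_iw_i$. Then $\|w\|_1+a\le\nu$. Writing $w=(a,\dots,a)-y$ with $y\in\mathbb N_0^{d-1}$, we find
$$
\|w\|_1=(d-1)a-\|y\|_1\le\frac{d-1}{d}\,\nu-\frac{\|y\|_1}{d}.
$$
Each $w$ accounts for $\ll2^{\|w\|_1}$ lines. Summing first over $a$ and then over $y$, we see that $\ll2^{\nu(d-1)/d}$ lines are used. So this many products represent the part of $f$ with $|I|\ge2^{-\nu}$ exactly.

By (3.1), the remaining coefficients have $\|\cdot\|_{(q)}$-norm $\ll2^{-\nu(r-\beta)}$. Apply (3.5) to them. With $M\asymp2^{\nu(d-1)/d}$ products in total, the error is
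$$
\ll M^{-\beta}M^{-(r-\beta)\frac{d}{d-1}}=M^{-\frac{rd}{d-1}+\frac{\beta}{d-1}}.\qquad\square
$$

## 4. Constructive upper bounds for $p>d$

Throughout this section, except in the closing remarks, $d<p<\infty$. We treat the diagonal array first, then arbitrary sparse arrays, and then the class. The first lemma uses lines in a finite plane, as in the superimposed codes of Kautz and Singleton [8].

**Lemma 4.1.** *There is $\gamma>0$ with the following property. For $1\le j\le d$ and $n\ge1$, there is an array $A$ on $\{1,\dots,n\}^j$ with*
$$
\operatorname{rank}A\ll n^{1-\gamma},\qquad\|\Delta_n-A\|_{\ell_p}\ll n^{1/p-\gamma}.
$$

*Proof.* By Bertrand's postulate and restriction, it suffices to treat $n=l^2$ with $l$ prime. Identify the indices with the points of the plane $\mathbb F_l^2$. Fix $\tau$ with $\frac{d-1}{p-1}<\tau<1$, and choose $t:=\lceil l^\tau\rceil$ directions in the plane. Put
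$$
A(i_1,\dots,i_j):=\frac1t\sum_\lambda\chi_\lambda(i_1)\cdots\chi_\lambda(i_j),
$$
where $\lambda$ runs over the $tl$ affine lines with these directions.

The rank of $A$ is at most $tl\le2l^{1+\tau}$, and its diagonal entries equal $1$. Two distinct points lie on at most one line, so every other nonzero entry equals $1/t$. There are at most $tl^{d+1}$ such entries. Hence
$$
\|\Delta_n-A\|_{\ell_p}^p\le t^{1-p}l^{d+1}\le n\,l^{\,d-1-\tau(p-1)},
$$
and the exponent of $l$ is negative. $\square$

The next proof splits a sparse array into diagonal pieces, in the spirit of the Erdős–Rado sunflower lemma [6].

**Lemma 4.2.** *There is $0<\theta<1$ with the following property. Let $c$ be an array of order $d$ with at most $K$ nonzero entries, each of modulus at most $1$. Then there is an array $A$ with*
$$
\operatorname{rank}A\ll K^{1-\theta},\qquad\|c-A\|_{\ell_p}\ll K^{1/p-\theta},
$$
*such that $c-A$ has at most $K^d$ nonzero entries.*

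*Proof.* Let $E$ be the support of $c$. We work on the product of the projections of $E$, which has at most $K^d$ points. Fix an integer $h\ge\max(2,2/\gamma)$, and put
$$
\theta:=\frac1{2h^d},\qquad B:=\lfloor K^\theta\rfloor,\qquad B_0:=1,\qquad B_j:=B^{h^j}\quad(1\le j\le d).
$$
Then $B_{j-1}B_j^{-\gamma}\le1/B$ and $B_d\le\sqrt K$. If $\#E\le B_d$, take $A=c$.

Otherwise, call a *$j$-slice* a set obtained by fixing $d-j$ coordinates. For each $u\in E$ take the least $j\ge1$ such that some $j$-slice through $u$ contains more than $B_j$ points of $E$. Assign to $u$ the set $J$ of free coordinates of one such slice. This divides $E$ into fewer than $2^d$ sets $E_J$, and it suffices to treat one of them. Let $j=\#J$.

The set $E_J$ lies in at most $K/B_j$ parallel $j$-slices. By minimality of $j$, every $(j-1)$-slice through a point of $E_J$ contains at most $B_{j-1}$ points of $E$. We can therefore colour $E_J$ greedily with $dB_{j-1}$ colours, so that two points of the same colour in the same $j$-slice differ in every coordinate from $J$.

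Fix a colour. In each slice, divide the points of this colour into pieces of size $B_j$ and at most one smaller piece. There are at most $2K/B_j$ pieces in all. To each piece attach its box, that is, the product of its projections. These boxes are pairwise disjoint.

On its box, the part of $c$ carried by a piece is a diagonal array of order $j$ with weights of modulus at most $1$. To approximate it, take the array of Lemma 4.1 with $n=B_j$, restrict it if the piece is smaller, and multiply it by the weights, regarded as a function of the first free variable. Since the boxes are disjoint, the whole colour is approximated with rank $\ll KB_j^{-\gamma}$ and error $\ll K^{1/p}B_j^{-\gamma}$.

Adding over the $dB_{j-1}$ colours gives rank $\ll K/B$ and error $\ll K^{1/p}/B$. $\square$

**Proof of Theorem 1.3.** Let $q<b<a<p$. For the coefficients $c$ of $f\in W^\beta_q$, the bound (3.4) gives $\|c\|_{\ell_b}\ll1$. Also, every sequence $e$ satisfies
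$$
\|e\|_{(p)}\ll\|e\|_{\ell_a}. \tag{4.1}
$$
Indeed, if $\|e\|_{\ell_a}=1$, then at most $2^{j+1}$ entries have modulus in $(2^{-(j+1)/a},2^{-j/a}]$. By Lemma 3.1 they contribute $\ll2^{-j/a+j(1+\epsilon)/p}$, and this is summable over $j$ for small $\epsilon$.

Arrange the entries of $c$ by decreasing modulus, and fix $K$. Keep the first $\lceil K^{1-\theta}\rceil$ entries. The following entries, up to number $K$, have modulus $\ll K^{-(1-\theta)/b}$. Approximate the array they form by Lemma 4.2. Discard all remaining entries.

The resulting array has rank $\ll K^{1-\theta}$, so it is the coefficient array of a sum of $\ll K^{1-\theta}$ products. By Hölder's inequality, its distance from $c$ in $\ell_a$ is
$$
\ll K^{-(1-\theta)/b}\,K^{1/p-\theta}\,K^{d(1/a-1/p)}+K^{1/a-1/b}.
$$
As $a\to p$ and $b\to q$, the two exponents tend to $-\beta-\theta(1-1/q)$ and $-\beta$. Choose $a$ and $b$ so that both are at most $-\beta(1-\theta/2)$. Then (3.1) and (4.1) give
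$$
\Theta_M(W^\beta_q)_p\ll M^{-\beta\frac{1-\theta/2}{1-\theta}}.\qquad\square
$$

**Some limitations.** The following remarks show what is needed to close the gap between $p_k$ and $d$.

**Remark 4.1.** Without cancellation, the threshold for the diagonal array is exactly $d$. Let $A=g_1+\dots+g_m$, where each $g_l$ is a nonnegative product of order $d$, and let $1\le p\le d$. Hölder's inequality gives
$$
\sum_iA(i,\dots,i)\le\sum_l\|g_l\|_{\ell_d}\le\sum_l\|g_l\|_{\ell_p}\le m^{1-1/p}\|A\|_{\ell_p}.
$$
The products in Lemma 4.1 are nonnegative, so this fails for $p>d$.

**Remark 4.2.** The proof of Theorem 2.1 uses only the ranks of $k$ flattenings. Under that weaker hypothesis the theorem fails for $p>2^{k+1}/k$, so $p_k$ is optimal up to the factor $2e$.

To see this, choose $\tau$ with $4/(pk)<\tau<2^{1-k}$. Normalized random sign vectors give an $N\times N$ Gram matrix $G$ of rank at most $N^\tau$, with unit diagonal and other entries of modulus at most $\rho\ll(N^{-\tau}\ln N)^{1/2}$. Put $A(u):=\prod G(u_s,u_t)$, where $\{s,t\}$ runs over the edges of the cube $\{0,1\}^k$. Each of the $k$ flattenings cuts $2^{k-1}$ edges, so it has rank at most $N^{\tau2^{k-1}}=o(N)$. If $u$ takes $b\ge2$ different values, then at least $bk/2$ edges join different values, because the cube is $k$-edge-connected. Thus
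$$
\|A-\Delta_N\|_{\ell_p}^p\ll\sum_{b=2}^{2^k}\big(N\rho^{pk/2}\big)^b\to0 .
$$

**Remark 4.3.** For order three, the ranks of flattenings cannot give an analogue of Corollary 2.1 for any $p>2$. Let $N$ be a power of $2$ and let $U$ be the normalized Walsh–Hadamard matrix. It is symmetric and orthogonal, with trace zero, so $\mathrm{Id}+U$ has rank $N/2$. All flattenings of $A:=(\mathrm{Id}+U)^{\otimes3}\Delta_N$ therefore have rank at most $N/2$. On the other hand,
$$
\|A-\Delta_N\|_{\ell_\infty}\le7N^{-1/2},\qquad\|A-\Delta_N\|_{\ell_2}\le9N^{1/2},
$$
so $\|A-\Delta_N\|_{\ell_p}=o(N^{1/p})$. Kronecker powers of $A$ replace the fraction $1/2$ by any fixed positive fraction.
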